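\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{dfn}[theorem]{Definition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\CSP}{\mathrm{CSP}}

\title{A hybrid dichotomy for homomorphism problems\\
with vertex-dependent idempotent polymorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list polymorphism of a homomorphism instance gives each input vertex its own
operation. We study instances in which these operations are idempotent but need
not be weak near unanimity operations. A vertex has dictator $i$ if its
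operation is the $i$-th projection on some two-element factor of its list. For a
fixed target digraph and a fixed arity, we solve the list homomorphism problem
in polynomial time whenever, for each $i$ separately, the vertices with dictator
$i$ induce a subgraph of bounded treewidth. More generally, over any fixed
finite set of finite idempotent algebras, a constraint satisfaction instance
Turing reduces in polynomial time to its dictatorial parts, taken one at a time.

This classifies the problems given by a recursively enumerable class of
hypergraphs whose vertices are labelled from such a set, where lists are
subalgebras of products of factors of the labels. For bounded edge size, the
problem is in P exactly when the dictatorial parts have bounded treewidth,
assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. For arbitrary edge size, it is
fixed-parameter tractable exactly when they have bounded submodular width,
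assuming the Exponential Time Hypothesis. The hypergraph dichotomies of Grohe
and Marx form one extreme case. The algorithmic half of the Bulatov--Zhuk
theorem, which the proof does not use, is the other.
\end{abstract}

\section{Introduction}

Let $G$ and $H$ be digraphs, and let each vertex $x$ of $G$ have a list
$L(x)\subseteq V(H)$. A \emph{list homomorphism} sends each vertex into its list
and each arc of $G$ to an arc of $H$. Deciding whether one exists is a
constraint satisfaction problem (CSP), and there are two classical ways to make
it easy.

The first is to restrict the target. An operation $f$ of arity at least two is a
\emph{weak near unanimity} operation (weak NU) if it is idempotent, meaning
$f(a,\dots,a)=a$, and $f(b,\dots,b,a,b,\dots,b)$ does not depend on the position
of $a$. Bulatov \cite{Bul} and Zhuk \cite{Zhu17} proved that the CSP of a fixed
finite structure is in P if a weak NU preserves its relations. This settled the
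dichotomy conjecture of Feder and Vardi \cite{FV}.

The second is to restrict the shape of the input and allow arbitrary relations.
Here the dividing line is bounded treewidth when the arity is bounded
\cite{GSS,Gro}. For unbounded arity and fixed-parameter tractability it is
bounded submodular width \cite{Marx}. The precise statements are in
Theorem~\ref{thm:known}.

Both theories treat all vertices alike. We ask what happens when different parts
of an instance have different algebraic structure. A suitable notion appears in
the work of Feder, Kinne, Murali and Rafiey \cite{FKMR}. A \emph{list
polymorphism} of arity $k$ is a family of operations $f_x:L(x)^k\to L(x)$ with
the following property. If $xy$ is an arc of $G$, and $a_1b_1,\dots,a_kb_k$ are
arcs of $H$ from $L(x)$ to $L(y)$, then
$f_x(a_1,\dots,a_k)f_y(b_1,\dots,b_k)$ is an arc of $H$. In \cite{FKMR} every
$f_x$ is a weak NU. We assume only that it is idempotent.

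Say that $x$ \emph{has dictator} $i$ if there are disjoint nonempty sets
$B_0,B_1\subseteq L(x)$ such that
\[
 f_x(a_1,\dots,a_k)\in B_j\quad\text{whenever }a_1,\dots,a_k\in B_0\cup B_1
 \text{ and }a_i\in B_j .
\]
A vertex may have several dictators. It has none if $f_x$ is a weak NU. Let
$G_i$ be the subgraph of $G$ induced by the vertices with dictator $i$.

\begin{theorem}\label{thm:digraph}
Fix a digraph $H$ and integers $k\ge2$, $w\ge0$. There is a polynomial time
algorithm that decides the list homomorphism problem to $H$ on every input
$(G,L)$ admitting an idempotent list polymorphism of arity $k$ for which each of
$G_1,\dots,G_k$ has treewidth at most $w$. The polymorphism is not part of the
input.
\end{theorem}

The subgraphs $G_i$ may overlap, and their union may be all of $G$ and have
unbounded treewidth. In particular, it is enough that $f_x$ be a weak NU outside
a set $X$ for which the induced subgraph $G[X]$ has bounded treewidth.

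\paragraph{The General Reduction}
Theorem~\ref{thm:digraph} comes from a reduction that has nothing to do with
treewidth. All our algebras are finite and idempotent and have a common finite
signature. A \emph{factor} of an algebra is a quotient of a subalgebra. A
\emph{rule} $\delta$ selects one argument of each operation symbol. Let
$P_\delta$ be the two-element algebra whose operations return the selected
arguments. An algebra \emph{has dictator} $\delta$ if it has a factor isomorphic
to $P_\delta$, and is \emph{$\delta$-free} otherwise.

A CSP instance $M$ is \emph{algebraic} if each list is an algebra and each
constraint relation is closed under the operations, applied coordinatewise.
Suppose that for each rule $\delta$ and vertex $x$ we are given a congruence
$\theta_{\delta,x}$ of the list of $x$ whose blocks are $\delta$-free. The
\emph{$\delta$-part} of $M$ is obtained by replacing each value of $x$, in all
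lists and relations, by its $\theta_{\delta,x}$-block. One valid choice is
equality when the list has dictator $\delta$, and the full relation otherwise.
The $\delta$-part is then the projection of $M$ to the vertices with dictator
$\delta$. The main result is the following.

\begin{theorem}\label{thm:main}
Fix a finite set $\cA$ of finite idempotent algebras of the same finite
signature. There is a polynomial time oracle algorithm that decides whether an
algebraic instance $M$ with lists in $\cA$ has a solution. The relations may
have any arity and are listed tuple by tuple, and congruences
$\theta_{\delta,x}$ with $\delta$-free blocks are given. Each oracle query
restricts $M$ to sublists and asks, for a single rule $\delta$, whether the
$\delta$-part of the restriction has a solution.
\end{theorem}

The theorem also applies to a single target whose problem is NP-complete: values
inside a weak NU block do not add to the exponential cost.

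\begin{corollary}\label{cor:blocks}
Fix a digraph $H$ with an idempotent polymorphism $\phi$. Suppose $\phi$
preserves an equivalence relation with $q$ classes and is a weak NU on each
class. Given $G$ with a tree decomposition of width $w$, one can decide whether
$G$ has a homomorphism to $H$ in time $q^w$ times a polynomial in the input size.
\end{corollary}

\paragraph{The Hybrid Dichotomy}
A \emph{frame} $F$ is a hypergraph without isolated vertices in which each
vertex $x$ has a label $A_x\in\cA$. An instance on $F$ gives each $x$ a list
that is a subalgebra of a finite product of specified factors of $A_x$. It gives
each edge a relation closed under the operations. Lists and relations are
written out tuple by tuple, and their sizes are unbounded. For a class $\cF$ of
frames, $\CSP(\cF)$ asks whether a given instance on a given frame from $\cF$
has a solution. The parameter is the size of the frame. Let $X_\delta$ be the
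set of vertices whose label has dictator $\delta$. Let $F_\delta$ be the
hypergraph on $X_\delta$ whose edges are the nonempty sets $e\cap X_\delta$, for
edges $e$ of $F$.

\begin{theorem}\label{thm:hybrid}
Let $\cA$ be as in Theorem~\ref{thm:main}, and let $\cF$ be a recursively
enumerable class of frames labelled from $\cA$.
\begin{enumerate}
\item Suppose the edges have bounded size and $\mathrm{FPT}\ne\mathrm{W}[1]$.
Then $\CSP(\cF)$ is in P if and only if the hypergraphs $F_\delta$, over all
$F\in\cF$ and all rules $\delta$, have bounded treewidth.
\item Assume the Exponential Time Hypothesis. Then $\CSP(\cF)$ is
fixed-parameter tractable if and only if these hypergraphs have bounded
submodular width.
\end{enumerate}
\end{theorem}

If every label is $P_\delta$, all relations are allowed and this is the known
structural dichotomy. If the labels have a weak NU, every $F_\delta$ is empty
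and we recover the algorithmic half of the Bulatov--Zhuk theorem. The lower
bounds follow directly from the known ones. The new content is that they are the
only obstructions.

\paragraph{High Level View}
The algorithm fixes the values of a bounded number of vertices, tests the result
recursively, and discards the choices that fail. The recursion has constant
depth. At the bottom it solves the $\delta$-parts and one problem about
permutation groups. All these tests are preserved by products and homomorphisms
of instances. To prove correctness, we map a product of instances that pass a
test into an instance with smaller lists, and repeat until all lists are
singletons. The key step, Lemma~\ref{lem:dict}, builds such a map from a
solution of one $\delta$-part. Being a homomorphism, the map also preserves the
tests for all other dictators. This is why the parts never have to be solved
together.

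\subsection{Relation to earlier work}

Operations that vary with the variable go back to Bulatov and Jeavons
\cite{BJ03}. Kolmogorov, Rol\'inek and Takhanov \cite{KRT} studied hybrid
problems through a language lifted to the input, for classes of inputs closed
under inverse homomorphisms. Classes defined by treewidth are not closed in that
way. Ganian, Ramanujan and Szeider \cite{GRS} combine treewidth with tractable
languages through backdoor sets. They need no operations on the backdoor, but
they bound the treewidth of its torso, where the neighbourhood of each outside
component becomes a clique. We need operations everywhere, but bound only
induced subgraphs, and only for one dictator at a time.

The outline of the algorithm, recursive tests with fixed values ending in a
Maltsev problem, is that of \cite{FKMR}. We use none of the results of that
paper. Our exponents depend on $\cA$, so we do not obtain the bound polynomial
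in $|H|$ that is stated there.

When there are no dictators, Theorem~\ref{thm:main} is known, and so is an
algorithm of a similar kind. Zhuk \cite{Zhu26} recently showed that singleton
tests combined with arc consistency and higher levels of the affine relaxation
suffice. His rounding uses words, an idea developed with Barto and Kompatscher.
Bodirsky \cite{Bod} tests for such words directly by subgroup intersection. Our
word test is a variant of theirs, and the use of permutation groups goes back to
\cite{FV}. The results of \cite{Zhu26,Bod} assume a Taylor polymorphism on the
whole instance.

Several other ingredients are adapted from earlier work. Lemma~\ref{lem:four} is
a version of Zhuk's theorem on strong subalgebras \cite{Zhu21}, with a proof
that draws on \cite{BK,BBBKZ}. Our $\delta$-closed sets are the projective
subuniverses of \cite{Zhu21}. Lemma~\ref{lem:pc} uses the pointing terms of
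\cite{BKS}. Polynomials of minimal range come from \cite{HM}, and Mar\'oti
\cite{Mar} used retractions by polynomials in CSP algorithms. Products of
instances with a fixed value are in the spirit of \cite{CDG}.
Lemma~\ref{lem:binary} uses an argument from \cite{BJ01}, and
Lemma~\ref{lem:loop} is a simple loop lemma of the kind proved in \cite{BK}. We
prove all of these in the form we need.

\section{Necessary Definitions}

A \emph{subuniverse} of an algebra is a subset closed under the operations. By
idempotence, singletons and congruence blocks are subuniverses. Relations
defined from subuniverses by conjunction and existential quantification are
subuniverses. A relation is \emph{subdirect} if it projects onto every
coordinate. For a term $t$ and a rule $\delta$, let $\delta(t)$ be the variable
that $t$ returns in $P_\delta$.

\begin{dfn}[absorbing and $\delta$-closed sets]
Let $t$ be a term of arity $n\ge2$. A nonempty subuniverse $B$ of $A$ is
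\emph{$t$-absorbing} if $t(a_1,\dots,a_n)\in B$ whenever at most one $a_i$ lies
outside $B$. A nonempty set $U\subseteq A$ is \emph{$\delta$-closed} if each
basic operation takes a value in $U$ whenever the argument selected by $\delta$
lies in $U$.
\end{dfn}

A $\delta$-closed set $U$ is a subuniverse. Every term $t$ takes a value in $U$
whenever the variable $\delta(t)$ does.

\begin{obs}\label{obs:closed}
Both properties are preserved by images under surjective homomorphisms, by
nonempty preimages, and by nonempty intersections. Hence a surjective
homomorphism maps each minimal $\delta$-closed set onto a minimal
$\delta$-closed set.
\end{obs}

Fix a nonempty set $V$ of vertices and a set $E$ of constraints. Each $e\in E$
has a \emph{scope} $(x_1,\dots,x_\ell)$ with $\ell\ge1$, in which vertices may
repeat. An \emph{instance} $J$ consists of finite lists $J_x$ and relations
$J_e\subseteq J_{x_1}\times\dots\times J_{x_\ell}$. A \emph{solution} picks
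$s(x)\in J_x$ so that $(s(x_1),\dots,s(x_\ell))\in J_e$ for all $e$.

A \emph{homomorphism} $J\to J'$ is a family of maps $J_x\to J'_x$ that sends
each $J_e$ into $J'_e$. The \emph{product} $J\times J'$ has lists
$J_x\times J'_x$ and relations $J_e\times J'_e$. For sublists
$L(x)\subseteq J_x$, the instance $J[L]$ keeps the tuples whose entries all lie
in the sublists. For a partial assignment $p$, let $L_p(x)=\{p(x)\}$ where $p$
is defined, and $L_p(x)=L(x)$ elsewhere.

\begin{dfn}[test]
A \emph{test} is a class $\cT$ of instances with three properties. It contains
the instance in which every list and relation has one element. It is closed
under products. Finally, if $J\in\cT$ and $J\to J'$, then $J'\in\cT$.
\end{dfn}

Instances in a test need not be algebraic. An intersection of tests is a test.
If $M$ is algebraic, every $n$-ary term is a homomorphism $M^n\to M$, which
gives the following.

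\begin{obs}\label{obs:combine}
Let $M$ be algebraic, let $\cT$ be a test, and let $t$ be an $n$-ary term. If
$M[L^1],\dots,M[L^n]\in\cT$ and $t(L^1(x),\dots,L^n(x))\subseteq L(x)$ for all
$x$, then $M[L]\in\cT$.
\end{obs}

\section{Algorithm}\label{sec:alg}

We may assume that $\cA$ is closed under subalgebras. Let $d\ge2$ bound the
sizes of its members, and let $r$ be the number of members with at least two
elements. We also use a constant $K$, which depends only on $\cA$ and is fixed
in Section~\ref{sec:four}.

For each rule $\delta$ and vertex $x$, add to the input a constraint
$e(\delta,x)$ with scope $(x,x)$ and relation $\theta_{\delta,x}$. This changes
no solution. Call an instance \emph{admissible} if it is algebraic, its lists
are in $\cA$, and the relation of each $e(\delta,x)$ is a congruence with
$\delta$-free blocks. Restricting lists to subalgebras preserves admissibility.

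\paragraph{Dictator Tests}
A \emph{$\delta$-solution} of an instance $J$ consists of values $s(x)\in J_x$
and tuples $\tau_e\in J_e$ such that
\[
 (s(x_i),\tau_e(i))\in J_{e(\delta,x_i)}
\]
for every constraint $e$ with scope $(x_1,\dots,x_\ell)$ and every $i$. If $M$
is admissible, then $M[L]$ has a $\delta$-solution exactly when its
$\delta$-part has a solution. The added constraints do not affect this, since
for them we can take the tuple $(s(x),s(x))$.

\paragraph{Word Test}
Two words over a finite set $X$ are \emph{equivalent} if their lengths agree
modulo $d!$ and they have the same product under every map $X\to\Sym(d)$. An
instance $J$ \emph{passes the word test} if there are words $\nu_x$ over $J_x$
and $\nu_e$ over $J_e$, all of length $1$ modulo $d!$, with the following
property. For every $e$ with scope $(x_1,\dots,x_\ell)$ and every $i$, the
$i$-th entries of the letters of $\nu_e$ form a word equivalent to $\nu_{x_i}$.

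Again the added constraints do not affect the answer for $M[L]$. A word for
$e(\delta,x)$ is obtained from $\nu_x$ by replacing each letter $a$ with
$(a,a)$.

Let $\cT_0$ be the class of instances that pass the word test and have a
$\delta$-solution for every rule $\delta$.

\paragraph{Refinement}
For a test $\cT$, let $\cT^+$ be the class of instances $J$ that have a
\emph{strategy} for $\cT$. This is a nonempty family $\Pi$ of partial
assignments, each defined on at most $K$ vertices, such that:
\begin{enumerate}
\item[(P1)] every restriction of a member of $\Pi$ is in $\Pi$;
\item[(P2)] every member defined on fewer than $K$ vertices extends, within
$\Pi$, to any further vertex;
\item[(P3)] $J[L^\Pi_p]\in\cT$ for every $p\in\Pi$, where $L^\Pi(x)$ is the set
of values that members of $\Pi$ give to $x$.
\end{enumerate}
Write $\Pi_X$ for the set of members with domain $X$, and put
$\cT_{i+1}=\cT_i^+$.

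The main algorithm calls \textsc{Refine}$(M,L,r)$, where $L(x)=M_x$. For
Theorem~\ref{thm:main}, the procedure \textsc{Base}$(M,L)$ runs the word test on
$M[L]$ and asks the oracle about each $\delta$-part. It accepts if all answers
are positive.

\begin{algorithm}[ht]
\caption{Recursive refinement of the lists}
\begin{algorithmic}[1]
\Function{Refine}{$M,L,i$}
\If{$i=0$} \Return \Call{Base}{$M,L$} \EndIf
\State $\Pi\gets$ all assignments of values from $L$ to at most $K$ vertices
\While{some $p\in\Pi$ violates (P1) or (P2), or
  \Call{Refine}{$M,L^\Pi_p,i-1$} rejects}
  \State remove $p$ from $\Pi$
\EndWhile
\State accept if $\Pi\ne\emptyset$, and reject otherwise
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Examples}

Let the lists be idempotent semigroups and the relations subsemigroups. There
are two rules, left and right. A semigroup has the left dictator exactly when it
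contains a \emph{left pair}, that is, distinct $u,v$ with $uv=u$ and $vu=v$.
Indeed, given $a\in B_0$ and $b\in B_1$, take $u=ab$ and $v=bab$. The right
dictator is symmetric.

Subdivide every edge of the $n\times n$ grid once, and choose labels from a
fixed finite set of idempotent semigroups as follows. The original vertices get
arbitrary labels. The midpoints of horizontal edges get labels without right
pairs, and the midpoints of vertical edges get labels without left pairs. The
treewidth grows with $n$, and every vertex may have a dictator. But the left
part lies in the rows and the right part lies in the columns. Both are disjoint
unions of paths, so Theorem~\ref{thm:hybrid} gives a polynomial time algorithm.

It is not enough to solve each part once. Let $x$ and $y$ have the list
$\{0,1,\top\}$, where $\top$ is an identity element and $\{0,1\}$ is a left pair
for $x$ and a right pair for $y$. The relation ``$x=\top$ if and only if
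$y=\top$'' is a subsemigroup. The left part may force $x=\top$ while the right
part forces $y\ne\top$. Both parts then have solutions, but the instance has
none.

\section{Proof of Theorem \ref{thm:main}}

By Lemma~\ref{lem:tests} below, $\cT_0\supseteq\cT_1\supseteq\cdots$ are tests.
By Lemma~\ref{lem:run}, the algorithm runs in polynomial time, accepts every
instance with a solution, and accepts only instances in $\cT_r$. It remains to
show that an admissible instance in $\cT_r$ has a solution. For this we prove
the following.

\begin{lemma}\label{lem:shrink}
Let $\cT\subseteq\cT_0$ be a test, let $M\in\cT^+$ be admissible, and let
$A\in\cA$ have at least two elements. Then there are subalgebras $L(x)$ of the
lists $M_x$ such that $M[L]\in\cT$, and $L(x)\ne A$ whenever $M_x=A$.
\end{lemma}

List the members of $\cA$ with at least two elements as $A_1,\dots,A_r$, in
order of nonincreasing size. Starting from $M\in\cT_r$, apply
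Lemma~\ref{lem:shrink} to $A_1,\dots,A_r$ in turn. After step $i$ the instance
is in $\cT_{r-i}$, and none of its lists is among $A_1,\dots,A_i$. The latter
holds by induction, since a list that changes in step $i$ ends up smaller than
$A_i$. After step $r$ all lists are singletons. All relations are nonempty
because the instance is in $\cT_0$. The singletons therefore form a solution.

\subsection{Tests and Running Time}

\begin{lemma}\label{lem:tests}
The class $\cT_0$ is a test. If $\cT$ is a test, then $\cT^+$ is a test
contained in $\cT$. An algebraic instance in $\cT^+$ has a strategy $\Pi$ in
which each $\Pi_X$ is a subuniverse.
\end{lemma}

\begin{proof}
Homomorphisms and products preserve $\delta$-solutions. Homomorphisms preserve
the word test, since a map between alphabets preserves equivalence.

For products, let $\nu$ be a word over $X$ and let $\nu'=b_1\cdots b_n$ be a
word over $X'$. Form $\nu\otimes\nu'$ by replacing each letter $a$ of $\nu$ with
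$(a,b_1)\cdots(a,b_n)$. Lengths multiply. To evaluate $\nu\otimes\nu'$ under a
map $X\times X'\to\Sym(d)$, we evaluate $\nu'$ once for each $a\in X$ and then
evaluate $\nu$. So the equivalence class of $\nu\otimes\nu'$ depends only on the
classes of $\nu$ and $\nu'$. The construction commutes with taking $i$-th
entries. Hence the words $\nu_x\otimes\nu'_x$ and $\nu_e\otimes\nu'_e$ show that
the product of two passing instances passes.

The image of a strategy under a homomorphism is a strategy. Strategies for $J$
and $J'$ give one for $J\times J'$, consisting of the pairs of members with the
same domain. The one-element instance clearly lies in $\cT_0$ and $\cT^+$. So
both classes are tests. Condition (P3) for the empty assignment gives
$\cT^+\subseteq\cT$.

A union of strategies is a strategy, so $M\in\cT^+$ has a largest one, $\Pi$. If
$M$ is algebraic, a $k$-ary basic operation is a homomorphism $M^k\to M$. It
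maps the $k$-th power of $\Pi$ to a strategy, and hence into $\Pi$.
\end{proof}

\begin{lemma}\label{lem:run}
The word test on $M[L]$ can be decided in polynomial time, and
\textsc{Refine}$(M,L,r)$ takes polynomially many steps and calls to
\textsc{Base}. Suppose \textsc{Base}$(M,L)$ accepts whenever $M[L]$ has a
solution, and only when $M[L]\in\cT_0$. Then \textsc{Refine}$(M,L,i)$ accepts
whenever $M[L]$ has a solution, and only when $M[L]\in\cT_i$.
\end{lemma}

\begin{proof}
The last claim follows by induction on $i$. The restrictions of a solution are
never removed from $\Pi$, and a nonempty final $\Pi$ is a strategy for
$\cT_{i-1}$. Each call makes $O((d|V|)^{2K})$ recursive calls, and the depth is
$r$.

For the word test we use a result of Furst, Hopcroft and Luks \cite{FHL}.
Suppose we have generators of a permutation group and a descending chain of
subgroups of polynomial length. If each subgroup has a polynomial time
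membership test and bounded index in its predecessor, then generators of the
last one can be found in polynomial time.

Record the class of a word over $L(x)$ as an element of
$\Gamma_x=\mathbb Z_{d!}\times\Sym(d)^{\Phi_x}$, where $\Phi_x$ is the set of
maps $L(x)\to\Sym(d)$. This group has bounded order. Take the product of one
copy of $\Gamma_x$ for each vertex $x$ and one for each occurrence of $x$ in a
scope. It is a permutation group of linear degree. Each value in $L(x)$ gives an
element supported on the copy for the vertex $x$. Each tuple of a relation gives
an element supported on the copies for its scope. Let $\Gamma$ be the group that
these elements generate. Inverses are positive powers, so its elements are
exactly the records of arbitrary choices of words $\nu_x$ and $\nu_e$.

Now require, one condition at a time, that the component at each occurrence of
$x$ equal the component at $x$, and that all length components be equal. Each
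condition defines a subgroup of bounded index. The word test passes exactly when
some element of the final subgroup has length component $1$, which can be read
from its generators.
\end{proof}

\subsection{Four Kinds of Lists}\label{sec:four}

\begin{lemma}\label{lem:four}
Every algebra $A$ with at least two elements has one of the following.
\begin{enumerate}
\item[(a)] A proper $t$-absorbing subuniverse, for some term $t$.
\item[(b)] A quotient $Q$ with $|Q|\ge2$ such that, for all $n$, a subdirect
subuniverse of $Q^n$ equals $Q^n$ unless its projection to some two coordinates
is the graph of a bijection.
\item[(c)] A quotient $Q$ with $|Q|\ge2$ on which some term $m$ acts as $x-y+z$
for an abelian group structure on $Q$.
\item[(d)] A proper $\delta$-closed subset, for some rule $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose (a) and (d) fail. Let $Q$ be the quotient of $A$ by a maximal proper
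congruence. By Observation~\ref{obs:closed}, they fail for $Q$ too.

\smallskip\noindent\textbf{Step 1: a transitive term.}
For terms $u,u'$, let $u*u'$ be $u$ applied to copies of $u'$ on disjoint sets
of variables. Let $u=f_1*\dots*f_p$, where $f_1,\dots,f_p$ are the basic
operations. A position $i=(i_1,\dots,i_p)$ of $u$ defines the rule $\delta$ that
selects argument $i_j$ of $f_j$. For nonempty $U\subseteq Q$, put
$U^i=u(Q,\dots,U,\dots,Q)$, with $U$ in position $i$. By idempotence,
$U\subseteq U^i$. Identifying the variables with the same $j$-th index turns $u$
into $f_j$. So $U^i=U$ implies that $U$ is $\delta$-closed, and hence that
$U=Q$. It follows that $t=u*\dots*u$, with $|Q|$ factors, satisfies
\[
 t(Q,\dots,Q,\{a\},Q,\dots,Q)=Q
\]
for every $a$ and every position. The same holds coordinatewise in every power
of $Q$.

No power $Q^i$ has a proper $t$-absorbing subuniverse. Indeed, a $t$-absorbing
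subuniverse projects onto the first coordinate, each of its fibres is
$t$-absorbing in $Q^{i-1}$, and induction applies. We obtain the following.
\begin{quote}
$(*)$ If a subuniverse $R$ of $Q^i\times Q^j$ projects onto $Q^i$ and contains
$\{a\}\times Q^j$ for some $a$, then $R=Q^i\times Q^j$.
\end{quote}
To see this, note that the set of all such $a$ is a subuniverse. By the
displayed equation in $Q^j$, it is $t$-absorbing.

\smallskip\noindent\textbf{Step 2: every subdirect subuniverse $R$ of $Q^2$ is
full or the graph of a bijection.}
Let $S=R\circ R^{-1}$ relate the elements that have a common neighbour. The
transitive closure of $S$ is a congruence, so it is equality or $Q^2$. In the
first case the neighbourhoods are disjoint and nonempty, and $R$ is a bijection.

In the second case, suppose that $R$ is not full. Replace $R$ by the last
relation in the sequence $R,S,S^2,S^4,\dots$ that is not full. Now any two
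elements have a common neighbour. By $(*)$ applied to $R^{-1}$, the whole of $Q$
has no common neighbour. Let $\{a_1,\dots,a_k\}$ be a smallest set with none, so
that $k\ge3$. The subuniverse
\[
 \{(x,y): x,y,a_3,\dots,a_k\text{ have a common neighbour}\}
\]
is reflexive, contains $\{a_3\}\times Q$, and omits $(a_1,a_2)$. This
contradicts $(*)$.

\smallskip\noindent\textbf{Step 3: a quasigroup.}
Suppose that $Q$ does not satisfy (b), and take a counterexample
$R\subsetneq Q^n$ with $n$ least. Then $n\ge3$ by Step 2, and all projections to
$n-1$ coordinates are full. Fix the last $n-3$ coordinates to the values they
have in some tuple outside $R$. This gives a proper subuniverse $T$ of $Q^3$
whose binary projections are full. Fixing any one coordinate of $T$ gives a
subdirect binary relation. It is not full by $(*)$, so it is a bijection.

Thus $T$ is the graph of a quasigroup multiplication. The multiplication and its
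two divisions are homomorphisms $Q^2\to Q$. Therefore
\[
 \mu(x,y,z)=\bigl(x/(y\backslash y)\bigr)\cdot(y\backslash z)
\]
is a homomorphism $Q^3\to Q$, and $\mu(x,y,y)=\mu(y,y,x)=x$.

Let $B$ be a subuniverse of $Q$ with at least two elements, and let $b\in B$.
The relation $\{(x,\mu(x,b,b')):x\in Q,\ b'\in B\}$ is a reflexive subuniverse
in which $b$ has neighbourhood $B$. It is full by Step 2, so $B=Q$.

\smallskip\noindent\textbf{Step 4: $Q$ satisfies (c).}
We claim that every nonempty subuniverse $R$ of $Q^n$ is isomorphic to a power
of $Q$, and that deleting a coordinate gives a map $R\to R'$ with fibres of
equal size. By induction, the image $R'$ is isomorphic to a power of $Q$. By
Step 3, each fibre is a singleton or all of $Q$. If one fibre is all of $Q$,
then $R=R'\times Q$ by $(*)$. Otherwise $R\cong R'$. This proves the claim.
Consequently the nonempty fibres of any coordinate projection of $R$ have equal
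size.

Let $D\le Q^{Q^2}$ be the algebra of binary term operations, with generators
$x,y$. Let $R\le D^2$ be generated by $(x,y)$, $(y,y)$ and $(y,x)$, and write
$R(a)$ for the neighbourhood of $a$. Project
$\{(a,a',b):(a,b),(a',b)\in R\}$ to $(a,a')$. The fibre $R(x)\cap R(y)$ over
$(x,y)$ is nonempty, so it has the same size as the fibre $R(y)$ over $(y,y)$.
Hence $R(y)\subseteq R(x)$ and $(x,x)\in R$. This means that some term $m$
satisfies $m(x,y,y)=m(y,y,x)=x$ on $Q$. Since $\mu$ is a homomorphism,
\begin{align*}
 m(x,y,z)&=m\bigl(\mu(x,y,y),\mu(y,y,y),\mu(y,y,z)\bigr)\\
 &=\mu\bigl(m(x,y,y),m(y,y,y),m(y,y,z)\bigr)=\mu(x,y,z).
\end{align*}
So $m$ commutes with itself. Fix $0\in Q$ and put $x+y=m(x,0,y)$. This operation
has identity $0$ and commutes with itself, so it is commutative and associative.
It also commutes with $m$, which gives $m(x,y,z)=x+m(0,y,0)+z$. Setting $x=y$
and $z=0$ shows that $m(0,y,0)=-y$.
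\end{proof}

For each $A\in\cA$ with at least two elements, fix one case of the lemma and a
witness for it. Choose $K\ge6d$ such that $K\ge n^2$ for the arity $n$ of each
term chosen in case (a).

\subsection{Shrinking the Lists}

We now prove Lemma~\ref{lem:shrink}. Let $\Pi$ be a strategy for $M$ as in
Lemma~\ref{lem:tests}, and replace $M$ by $M[L^\Pi]$. This instance is
admissible and lies in $\cT$. For $|X|\le K$, the algebra $\Pi_X$ is subdirect
in $\prod_{x\in X}M_x$. Put $Y=\{y:M_y=A\}$. Call a family $L$ of subalgebras
of the lists a \emph{reduction} if $M[L]\in\cT$ and $L(y)\ne A$ for all
$y\in Y$. We find a reduction in each case of Lemma~\ref{lem:four}. Cases
(a)--(c) are treated here and case (d) in Section~\ref{sec:dict}.

\begin{lemma}
In case (a) there is a reduction.
\end{lemma}

\begin{proof}
Let $t$ have arity $n$. We use a Helly property: if every $n-1$ members of a
finite family of $t$-absorbing subuniverses intersect, then all of them do. This
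follows by induction on the size of the family. Choose $n$ distinct members,
take for each one a point lying in all the other members of the family, and
apply $t$ to these points.

Call a family $(C_y)_{y\in Z}$ of proper $t$-absorbing subuniverses of $A$, with
$Z\subseteq Y$, \emph{compatible} if the following holds. For every
$X\subseteq Z$ with $|X|\le n-1$, some $p\in\Pi_X$ has $p(y)\in C_y$ for all
$y\in X$. The Helly property in $\Pi_X$ then gives the same conclusion for
$|X|\le K$.

A compatible family extends to any $z\in Y\setminus Z$. For $X\subseteq Z$ with
$|X|\le n-2$, the set
\[
 D_X=\{p(z):p\in\Pi_{X\cup\{z\}},\ p(y)\in C_y\text{ for all }y\in X\}
\]
is $t$-absorbing in $A$. Any $n-1$ of these sets intersect, because the union of
their index sets has fewer than $K$ vertices. So $D=\bigcap_XD_X$ is nonempty
and $t$-absorbing. Put $C_z=D$ if $D\ne A$. Otherwise let $C_z$ be any proper
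$t$-absorbing subuniverse. In both cases $C_z\subseteq D_X$ for all $X$, so the
enlarged family is compatible. We thus obtain a compatible family on all of $Y$.

For $Z\subseteq Y$, let $L^Z$ restrict each $y\in Z$ to $C_y$ and leave the
other lists unchanged. We show $M[L^Z]\in\cT$ by induction on $|Z|$. For $|Z|<n$
this follows from (P3). Otherwise choose distinct $z_1,\dots,z_n\in Z$ and apply
Observation~\ref{obs:combine} to $t$ and $L^{Z-z_1},\dots,L^{Z-z_n}$. Hence
$L^Y$ is a reduction.
\end{proof}

\begin{lemma}\label{lem:pc}
In case (b) there is a reduction.
\end{lemma}

\begin{proof}
Let $\varphi:A\to Q$ be the quotient map and put $n=3|Q|$. Let
$(a_1,\dots,a_n)$ list each element of $Q$ three times. Let $N$ be the set of
tuples that differ from it in at most one position. The restrictions of the
$n$-ary term operations to $N$ form a subdirect subuniverse of $Q^N$. Two
distinct tuples of $N$ agree on some occurrence of each element of $Q$. So the
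projection to these two coordinates properly contains the diagonal, and is not a
bijection. By (b), for each $q\in Q$ some term $t_q$ is constantly $q$ on $N$.

For $y,z\in Y$, let $\rho_{yz}$ be the set of pairs
$(\varphi(p(y)),\varphi(p(z)))$ with $p\in\Pi_{\{y,z\}}$. It is a subdirect
subuniverse of $Q^2$. Write $y\sim z$ if it is the graph of a bijection, which
is then an automorphism of $Q$. By (P1) and (P2),
$\rho_{yz'}\subseteq\rho_{yz}\circ\rho_{zz'}$, so $\sim$ is an equivalence
relation. Choose a representative in each class, and let $\bar y$ be the
representative of $y$. For $q\in Q$, let $q_y$ be the image of $q$ under
$\rho_{\bar yy}$. For $Z\subseteq Y$, let $L^{Z,q}$ restrict each $y\in Z$ to
$\varphi^{-1}(q_y)$.

We show by induction on $|Z|$ that $M[L^{Z,q}]\in\cT$ for all $q$. Suppose
$|Z|\le n$. By (b), some member of $\Pi$ gives every representative $\bar y$,
$y\in Z$, a value in $\varphi^{-1}(q)$. It extends to $Z$ because $2n\le K$, and
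(P3) applies. If $|Z|>n$, choose distinct $z_1,\dots,z_n\in Z$. Since
$q\mapsto q_y$ is an automorphism, $t_q$ maps the lists
$L^{Z-z_1,a_1},\dots,L^{Z-z_n,a_n}$ into $L^{Z,q}$.
Observation~\ref{obs:combine} completes the induction, and any $L^{Y,q}$ is a
reduction.
\end{proof}

The two remaining cases use a common construction. Let $J$ be the product of the
instances $M[L^\Pi_p]$, over all $p\in\Pi$ defined on one vertex. Then
$J\in\cT$. A \emph{point over $x$} is a pair $u=(x,j)$ with $j\in J_x$, and we
write $M_u=M_x$. Each tuple $j\in J_e$ determines points $u_1,\dots,u_\ell$ over
the scope of $e$. The set $\cH$ of homomorphisms $J\to M$ is a subuniverse of
$\prod_uM_u$. Moreover,
\begin{equation}\label{eq:onto}
 \text{for every point $u$ and every $a\in M_u$, some $h\in\cH$ has $h(u)=a$.}
\end{equation}
Indeed, if $u$ lies over $x$, take the projection onto the factor in which $x$
is fixed to $a$.

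\begin{lemma}
In case (c) there is a reduction.
\end{lemma}

\begin{proof}
Let $\varphi:A\to Q$ be the quotient map. A \emph{polynomial} is a family of
maps $g_u:M_u\to M_u$ of the form $g_u(z)=t(z,h_1(u),\dots,h_n(u))$, where $t$
is a term and $h_1,\dots,h_n\in\cH$. Polynomials are closed under composition.
If $j\in J_e$ has points $u_1,\dots,u_\ell$, then $(g_{u_1},\dots,g_{u_\ell})$
maps $M_e$ into itself. In particular, polynomials map $\cH$ into itself.

Let $\mathcal E$ be the set of polynomials that induce a translation of $Q$ at
every point over $Y$. It contains the identity. Choose $g\in\mathcal E$
minimizing $\sum_u|g_u(M_u)|$. Replacing $g$ by its $d!$-th power, we may assume
that all these translations are trivial. Put $N_u=g_u(M_u)$ and fix
$h_0\in g(\cH)$. For $a\in M_u$, define
\[
 T_{u,a}:N_u\to N_u,\qquad T_{u,a}(z)=g_u\bigl(m(z,h_0(u),a)\bigr).
\]
Each $T_{u,a}$ is a permutation. To see this, use \eqref{eq:onto} to choose
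$h\in\cH$ with $h(u)=a$. The family $(T_{v,h(v)}\circ g_v)_v$ belongs to
$\mathcal E$, and its image at each point $v$ lies in $N_v$. By minimality the
image is all of $N_v$.

Since $M\in\cT_0$, it passes the word test with some words $\nu_x,\nu_e$. For
$u$ over $x$, define $h^*(u)$ by starting at $h_0(u)$ and applying $T_{u,a}$ for
the successive letters $a$ of $\nu_x$. As $|N_u|\le d$, any equivalent word
gives the same result.

The map $h^*$ is a homomorphism. Let $j\in J_e$ have points $u_1,\dots,u_\ell$,
and start at the tuple $(h_0(u_i))_i\in M_e$. For each successive letter $\tau$
of $\nu_e$, apply $(T_{u_i,\tau(i)})_i$. Every step stays in $M_e$. The word
applied in coordinate $i$ is equivalent to $\nu_{x_i}$, so the final tuple is
$(h^*(u_i))_i$.

Finally, let $u$ lie over $y\in Y$, and write $\nu_y=a_1\cdots a_n$. Since
$n\equiv1\pmod{|Q|}$,
\[
 \varphi(h^*(u))=\varphi(h_0(u))+\sum_{i=1}^n
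 \bigl(\varphi(a_i)-\varphi(h_0(u))\bigr)=\sum_{i=1}^n\varphi(a_i).
\]
This value depends only on $y$. Let $L(y)$ be its preimage under $\varphi$, and
leave the lists outside $Y$ unchanged. Then $h^*$ maps $J$ to $M[L]$, so $L$ is
a reduction.
\end{proof}

\subsection{The Dictator Step}\label{sec:dict}

A $\delta$-solution may disagree with its tuples inside the $\delta$-free
blocks. The next two lemmas let us repair such disagreements on $J$, one at a
time.

\begin{lemma}\label{lem:binary}
If $B$ is $\delta$-free, there are terms $t_1(x,y)$ and $t_2(x,y)$, with
$\delta(t_1)=x$ and $\delta(t_2)=y$, that induce the same operation on $B$.
\end{lemma}

\begin{proof}
Otherwise $t\mapsto\delta(t)$ is a well-defined homomorphism from the algebra of
binary term operations of $B$ onto $P_\delta$. Take the least $n$ such that some
subalgebra $R$ of $B^n$ has a homomorphism $\psi$ onto $P_\delta$. Then $n\ge2$.
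Consider the projection of $R$ to its first $n-1$ coordinates. Each fibre is
isomorphic to a subalgebra of $B$, so $\psi$ is constant on it. Hence $\psi$
factors through the projection, contrary to the choice of $n$.
\end{proof}

\begin{lemma}\label{lem:loop}
Let $B$ be a finite set with an idempotent binary operation, written as
multiplication. Let $\rho\subseteq B^2$ be nonempty and closed under it. Suppose
that $(ac,bc)$ and $(ca,cb)$ lie in $\rho$ whenever $(a,b)\in\rho$ and $c\in B$.
Then $\rho$ contains a pair $(a,a)$.
\end{lemma}

\begin{proof}
We use induction on $|B|$. Take $(a,b)\in\rho$. The set
$B'=\{z:(a,z)\in\rho\}$ is closed under multiplication. If $a\in B'$ we are
done, so assume that $a\notin B'$. Multiplying $(a,b)$ by $a$ on the left gives
$ab\in B'$. Multiplying it by $b$ on the right gives $(ab,b)\in\rho$. So
$\rho\cap(B')^2$ is nonempty, and it satisfies the hypotheses on the smaller set
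$B'$.
\end{proof}

\begin{lemma}\label{lem:dict}
In case (d) there is a reduction.
\end{lemma}

\begin{proof}
Write $\theta_x$ for the relation of $e(\delta,x)$ in $M$. The
$\delta$-solutions of $M$ form a subalgebra $S$ of
$\prod_xM_x\times\prod_eM_e$. By (P3) and $\cT\subseteq\cT_0$, it projects onto
every $M_x$. Take a minimal $\delta$-closed subset of $S$ and an element
$(s,\tau)$ of that subset. Let $U_x$ be the projection of the subset to $M_x$.
By Observation~\ref{obs:closed}, $U_x$ is a minimal $\delta$-closed set. Since
$A$ has a proper $\delta$-closed subset, $U_y\ne A$ for $y\in Y$. It remains to
find a homomorphism $J\to M[U]$.

Consider families $\omega$ that give a value $\omega(u)\in M_u$ to each point
$u$, and a tuple $\omega(e,j)\in M_e$ to each $e$ and $j\in J_e$. An
\emph{incidence} is a triple $(e,j,i)$, where $i$ is a position in the scope of
$e$. Its \emph{pair} in $\omega$ is
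\[
 \bigl(\omega(u_i),\ \omega(e,j)(i)\bigr),
\]
where $u_i$ is the $i$-th point of $j$. Let $W$ be the algebra of all families
in which every such pair lies in $\theta_{x_i}$. An incidence is \emph{settled}
in $\omega$ if the two entries of its pair are equal. We identify $\cH$ with the
set of members of $W$ in which every incidence is settled.

Call $\omega\in W$ \emph{confined} if $\omega(u)\in U_x$ for all $x$ and all
points $u$ over $x$. Confined families exist: take $\omega(u)=s(x)$ and
$\omega(e,j)=\tau_e$. Choose a confined $\omega_0$ whose set $\Sigma$ of settled
incidences is maximal. Let $C$ be the subuniverse of confined families that
settle all of $\Sigma$. Since each $U_x$ is $\delta$-closed,
\begin{equation}\label{eq:keep}
 t(\omega,h)\in C\quad\text{for all $\omega\in C$, $h\in\cH$ and terms $t(x,y)$
 with $\delta(t)=x$.}
\end{equation}

Suppose some incidence $(e,j,i)$ is not in $\Sigma$. Let $B$ be the block of
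$\theta_{x_i}$ that contains its pair in $\omega_0$. Let $\rho$ consist of those
pairs in $B^2$ that this incidence has in members of $C$. It is a nonempty
subuniverse of $B^2$. The block $B$ is $\delta$-free, so Lemma~\ref{lem:binary}
gives terms $t_1,t_2$ that induce the same multiplication on $B$.

Let $\omega\in C$ have the pair $(a,b)\in\rho$, and let $c\in B$. By
\eqref{eq:onto}, some $h\in\cH$ has the pair $(c,c)$ at this incidence. By
\eqref{eq:keep}, both $t_1(\omega,h)$ and $t_2(h,\omega)$ lie in $C$. Their
pairs are $(ac,bc)$ and $(ca,cb)$. Lemma~\ref{lem:loop} now gives a member of
$C$ that also settles $(e,j,i)$, contrary to the maximality of $\Sigma$.

So $\omega_0$ settles every incidence. It is a homomorphism $J\to M[U]$, and $U$
is a reduction.
\end{proof}

This completes the proofs of Lemma~\ref{lem:shrink} and Theorem~\ref{thm:main}.

\section{Bounded Treewidth and the Hybrid Dichotomy}

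\subsection{Digraphs}

\begin{proof}[Proof of Theorem~\ref{thm:digraph}]
Let $\cA$ consist of all idempotent algebras with one $k$-ary operation on
nonempty subsets of $V(H)$. The rules are the positions $1,\dots,k$. Reject if
an input list is empty. Otherwise the input gives an instance $M$ with one
constraint for each arc, and the unknown list polymorphism makes $M$ algebraic.
For the analysis, let $\theta_{i,x}$ be equality if $x$ lies in $G_i$, and the
full relation otherwise.

Run \textsc{Refine} with the following procedure \textsc{Base}$(M,L)$. It
accepts if $M[L]$ passes the word test and there is a nonempty family $\Omega$
of partial list homomorphisms satisfying (P1) and (P2), with $w+2$ in place of
$K$. Here a partial list homomorphism is one from an induced subgraph on at most
$w+2$ vertices. The largest such family is found in polynomial time by repeated
deletion. The procedure uses neither the operations nor the added constraints,
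and it accepts whenever $M[L]$ has a solution.

Suppose it accepts, and fix $i$. Traverse a tree decomposition of $G_i$ of width
at most $w$ from its root, restricting and extending within $\Omega$. This gives
a list homomorphism $s$ of $G_i$ whose restriction to each bag lies in $\Omega$.
For an arc $e$ inside $G_i$, let $\tau_e$ be its image under $s$. For any other
arc, (P1) and (P2) give a tuple $\tau_e$ that agrees with $s$ at the endpoint in
$G_i$, if there is one. Outside $G_i$, choose $s(x)\in L(x)$ arbitrarily. This
yields an $i$-solution, so $M[L]\in\cT_0$.

By Lemma~\ref{lem:run}, the algorithm accepts if $M$ has a solution, and only if
$M\in\cT_r$. We have shown that an admissible instance in $\cT_r$ has a
solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Give every vertex the algebra $(V(H);\phi)$, and use the given equivalence
relation for every $\theta_{\delta,x}$. Its classes have no dictator, so
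Theorem~\ref{thm:main} applies. Each query is a binary instance on the graph $G$
with lists of size at most $q$. Dynamic programming over the given decomposition
answers it in time $q^{w+1}$ times a polynomial.
\end{proof}

\subsection{Frames}

For a class $\mathcal G$ of unlabelled hypergraphs, let $\CSP(\mathcal G)$ be
the problem whose instances have their hypergraph of scopes in $\mathcal G$.
Domains and relations are arbitrary and are listed explicitly. The parameter is
the size of the hypergraph. We use the following known results, and we refer to
\cite{Marx} for the definition of submodular width.

\begin{theorem}\label{thm:known}
Let $\mathcal G$ be a recursively enumerable class of hypergraphs.
\begin{enumerate}
\item {\rm\cite{GSS,Gro}} Suppose the edges have bounded size. If $\mathcal G$
has bounded treewidth, then $\CSP(\mathcal G)$ is in P. Otherwise it is not
fixed-parameter tractable, unless $\mathrm{FPT}=\mathrm{W}[1]$.
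\item {\rm\cite{Marx}} If $\mathcal G$ has bounded submodular width, then
$\CSP(\mathcal G)$ is fixed-parameter tractable. Otherwise it is not, unless the
Exponential Time Hypothesis fails.
\end{enumerate}
\end{theorem}

Put $\cF_\delta=\{F_\delta:F\in\cF\}$. These classes are recursively enumerable,
and there are finitely many rules. So Theorem~\ref{thm:hybrid} follows from
Theorem~\ref{thm:known} and the next lemma.

\begin{lemma}
Let $\cF$ be as in Theorem~\ref{thm:hybrid}. Then $\CSP(\cF)$ has a polynomial
time Turing reduction to the problems $\CSP(\cF_\delta)$, in which an instance
on $F$ produces only queries on the hypergraphs $F_\delta$. Conversely, each
$\CSP(\cF_\delta)$ has a fixed-parameter many-one reduction to $\CSP(\cF)$.
\end{lemma}

\begin{proof}
Take an instance on $F$. The list of $x$ lies in a product
$B_1\times\dots\times B_n$ of factors of $A_x$. Replace $x$ by vertices
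$(x,1),\dots,(x,n)$ with lists $B_1,\dots,B_n$, and read each relation as a
relation on the new vertices. Since every vertex lies in an edge, the new
instance is equivalent to the old one. It is algebraic, and its lists come from
the finite set of factors of members of $\cA$.

Let $\theta_{\delta,(x,i)}$ be equality if $x\in X_\delta$, and the full
relation otherwise. Factors of a $\delta$-free algebra are $\delta$-free, so
Theorem~\ref{thm:main} applies. In a query, each relation is the projection of a
subset of an input relation to the coordinates belonging to $X_\delta$. Answer
no if one of these subsets is empty. Otherwise regroup the coordinates of each
$x\in X_\delta$ into one vertex, and intersect relations with the same scope.
This gives an equivalent instance of polynomial size with hypergraph $F_\delta$.

Conversely, take an instance of $\CSP(\cF_\delta)$. Enumerate $\cF$ until a
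frame $F$ appears for which $F_\delta$ is isomorphic to the hypergraph of the
instance. The time this takes, and the size of $F$, depend only on the
parameter. Encode the domain by binary strings of logarithmic length $n$. Give
each $x\in X_\delta$ the list $P_\delta^{\,n}$, and give every other vertex a
one-element list. For an edge $e$ of $F$, take the conjunction of the
constraints on $e\cap X_\delta$, and pad its tuples with the unique values of
the remaining vertices. If $e\cap X_\delta$ is empty, take the unique tuple. On
a product of these lists every operation is the projection selected by $\delta$,
so every subset is a subuniverse. We obtain an equivalent instance on $F$.
\end{proof}

\end{document}
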